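# Lower Bounds for Online Nonsubmodular Minimization: From Quadratic to Cubic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Pacchiano, Yu and Jordan proved an $O(\sqrt{nT})$ bound on the $(\alpha,\beta)$-regret of online nonsubmodular minimization with $n$ elements and $T$ rounds. We determine exactly how far this bound can be improved. Fix $\alpha\beta<1$ and allow $q$ value queries per round, with $q$ anywhere between a fixed polynomial in $n$ and $2^n$. Up to constant factors, the minimax regret is
$$\min\Big\{T,\sqrt{nT},\frac{n^2}{\log q}\Big\}\ \text{ if }\alpha<1,\qquad \min\Big\{T,\sqrt{nT},\frac{n^3}{\log^2 q}\Big\}\ \text{ if }\alpha=1.$$
The lower bounds come from losses with a hidden minimizer, and the cubic bound comes from composing two ways of hiding it. We also obtain the minimax rate under delays, and nearly cubic and nearly quartic lower bounds under bandit feedback.

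## 1 Introduction

In online nonsubmodular minimization, an agent repeatedly selects a set $S^t\subseteq[n]$ and pays $f_t(S^t)=\bar f_t(S^t)-\underline f_t(S^t)$. The cost $\bar f_t$ is $\alpha$-weakly DR-submodular and the revenue $\underline f_t$ is $\beta$-weakly DR-supermodular. Exact minimization of such a difference is intractable. Lin et al. (2022) therefore compare the agent with the benchmark $\frac1\alpha\bar f_t-\beta\underline f_t$, evaluated at the best set in hindsight. They show that approximate gradient descent has regret $O(\sqrt{nT})$ against it.

They call this rate optimal because of the submodular lower bound of Hazan and Kale (2012). That argument covers only $\alpha=\beta=1$. For any other fixed pair, the benchmark concedes a constant fraction of the comparator's cost or revenue. On the submodular hard instance this concession is linear in $T$, and it erases the lower bound. A hard instance for $\alpha\beta<1$ must instead contain a set that is much better than anything the agent can find. Whether the agent can find it depends on how often it evaluates the losses, which leads to the question:

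> **What is the least $(\alpha,\beta)$-regret attainable with $q$ value queries per round?**

**Contribution.** Put $\kappa=\min\{\log_2q,n\}$ and
$$\Gamma(n,q)=\begin{cases}n^2/\kappa,&\alpha<1,\\ n^3/\kappa^2,&\alpha=1>\beta.\end{cases}$$
Our main result is a lower bound of order $\min\{T,\sqrt{nT},\Gamma(n,q)\}$ for all randomized algorithms, regardless of running time. We certify that it is exact, logarithms included, by a matching algorithm for $q\ge(n+1)^{12}$. That algorithm respects the query budget but uses exponential computation.

| Feedback | Earlier upper bound | This paper |
|---|---|---|
| $q$ queries | $O(\sqrt{nT})$ | $\Theta(\min\{T,\sqrt{nT},\Gamma(n,q)\})$ |
| $q$ queries, delay $d\le q$ | $O(\sqrt{ndT})$ | $\Theta(\min\{T,\sqrt{ndT},d\,\Gamma(n,q)\})$ |
| Bandit | $O(nT^{2/3})$ | $\Omega(\min\{T,n\sqrt T,n\,\Gamma(n,n)\})$ |

**Notation.** We write $f(i\mid S)=f(S\cup\{i\})-f(S)$, which is zero if $i\in S$. We put $a_+=\max\{a,0\}$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$. Throughout, $n\ge2$, and $\alpha,\beta\in(0,1]$ are fixed with $\alpha\beta<1$. Constants in $O,\Omega,\Theta$ depend only on $(\alpha,\beta)$.

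## 2 Related Work

The benchmark is due to El Halabi and Jegelka (2020). They also show that beating it by an additive $\delta$ can require exponentially many queries. Their instance is scaled with $\delta$, and the result does not force positive regret. Yang et al. (2025) sharpen the delayed upper bounds of Lin et al. to $O(\sqrt{n\bar dT})$ with full information and $O(n\bar d^{1/3}T^{2/3})$ with bandit feedback, where $\bar d$ is the average delay. For submodular losses, lower bounds of order $\sqrt{nT}$ and $n\sqrt T$ go back to Hazan and Kale (2012) and Ito (2019). We know of no published lower bound of these orders for fixed $\alpha\beta<1$.

Garber (2017) and Hazan et al. (2018) study the oracle complexity of approximate regret for linear losses. Quinn and Aggarwal (2026) obtain horizon-independent regret for combinatorial maximization at factors strictly below an attainable one. In our problem the analogous margin vanishes as $n$ grows, and the task is to find its exact order.

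We use several existing techniques. Hiding a random set from a value oracle follows Feige et al. (2011) and Svitkina and Fleischer (2011). Placing the noise on one random coordinate follows Hazan and Kale. The algorithm combines partial enumeration, the second-order analysis of exponential weights (Cesa-Bianchi et al., 2007), and a version of the spread approximation procedure of Kupavskii and Zakharov (2022). The two delay reductions are those of Weinberger and Ordentlich (2002).

## 3 Preliminaries and Technical Background

We first specify the model and then present the two examples behind all our lower bounds.

### 3.1 Online nonsubmodular minimization with value queries

Let $\mathcal F_{\alpha,\beta}$ consist of the pairs $(\bar f,\underline f)$ of nondecreasing set functions that vanish at $\emptyset$, have $\bar f([n])+\underline f([n])\le1$, and satisfy
$$\bar f(i\mid A)\ge\alpha\bar f(i\mid B),\qquad \underline f(i\mid B)\ge\beta\underline f(i\mid A)\qquad(A\subseteq B,\ i\notin B).$$
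This is the class of Lin et al. with $L=1$. Write $f=\bar f-\underline f$ and $b=\frac1\alpha\bar f-\beta\underline f$. An adversary fixes $T$ pairs in advance, and
$$R_{\alpha,\beta}(T)=\sum_{t=1}^Tf_t(S^t)-\sum_{t=1}^Tb_t(S_\star),\qquad S_\star\in\arg\min_S\sum_{t=1}^Tf_t(S).$$
Our results hold under any rule for breaking ties.

After playing $S^t$, a *$q$-query algorithm* sees $f_t(S^t)$ and may adaptively request $q$ more values of $f_1,\dots,f_t$. As in Lin et al., the oracle returns the loss and not its decomposition. Bandit feedback is the case $q=0$, and $q\ge2^n$ reveals the entire loss. Let $\mathfrak R(n,T,q)$ be the infimum, over randomized $q$-query algorithms, of the worst-case expected regret.

We use one result of Lin et al. (Theorem 4.1 and Lemma B.2). Their gradient method makes $n$ queries per round and guarantees
$$\mathbb E\sum_tf_t(S^t)\le\sum_tb_t(Z)+\sqrt{nT}\qquad\text{for every }Z\subseteq[n].\tag{1}$$

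### 3.2 Two families with a hidden minimizer

Let $m=\lfloor n/3\rfloor$, and fix disjoint sets $W,K\subseteq[n]$ with $|W|=m$ and $|K|=2m$. Call an integer $k\ge1$ *admissible* if $10k\le m$ and, when $\beta<1$, also $10k\le(1-\beta)m$.

The hidden data are $U\subseteq W$ and $D\subseteq K$. We require $|D|=5k$ if $\beta<1$, and $D=\emptyset$ if $\beta=1$. The planted set is $Z=U\cup(K\setminus D)$. Writing $S_W=S\cap W$, define
$$\begin{aligned}
h(S)&=\big(|S\cap U|-|S_W\setminus U|-k\big)_+,\\
\phi(S)&=\big(|S\cap K|/m-1\big)_+\in[0,1],\\
w(S)&=1+(1/\beta-1)\big(1-|S\cap D|/k\big)_+\in[1,1/\beta].
\end{aligned}$$
Each family is indexed by $j\in W\cup\{0\}$, where $0$ belongs to no set.

**Example 3.1 (the case $\alpha<1$).** Put $s=-1$, $\epsilon=6k/(\alpha m)$, and
$$\bar F_j(S)=\frac{|S_W|-(1-\alpha)h(S)}{2m}+\frac{|S\cap D|}{\beta k},\qquad
\underline F_j(S)=\mathbf 1[j\in S]\,\phi(S)w(S)+\frac{|S\cap D|}{\beta k}.$$

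**Example 3.2 (the case $\alpha=1$).** Put $s=1$, $\epsilon=3k^2/m^2$, and
$$\begin{aligned}
\bar F_j(S)&=\mathbf 1[j\in S]+\frac{|S\setminus Z|}{2m\beta},\\
\underline F_j(S)&=\frac{\min\{|S_W|,k\}\,\phi(S)w(S)+(|S_W|-k)_++(1/\beta-1)h(S)}{2m}+\frac{|S\setminus Z|}{2m\beta}.
\end{aligned}$$

Let $F_j=\bar F_j-\underline F_j$. The *reference loss* $F_j^0$ is obtained from $F_j$ by replacing $h$ with $0$ and $w$ with $1$. It does not depend on $(U,D)$, and $|F_j^0|\le1$. Call $S$ *revealing* if $F_j(S)\ne F_j^0(S)$ for some $j$. Finally, put
$$\lambda_j(S)=s\Big(\mathbf 1[j\in S]-\frac{|S_W|}{2m}\Big),\qquad\sigma=\frac\beta{12}.$$

**Proposition 3.1.** *For admissible $k$, both examples have the following properties.*

1. *$(\sigma\bar F_j,\sigma\underline F_j)\in\mathcal F_{\alpha,\beta}$.*
2. *$F_j^0\ge\lambda_j$ everywhere, and $\frac1\alpha\bar F_j(Z)-\beta\underline F_j(Z)\le\lambda_j(Z)+\epsilon$.*
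3. *Suppose the elements of $W$ join $U$ independently, each with probability at most $1/3$, and $D$ is uniform of the prescribed size. Then each fixed set is revealing with probability at most $2^{1-k}$.*

The proof is in Appendix A. Thus an agent that finds no revealing set pays at least the modular loss $\lambda_j$, while the benchmark at $Z$ exceeds that loss by at most $\epsilon$.

The two orders of $\epsilon$ arise as follows. The function $h$ gives a hidden advantage to all but the first $k$ elements of $U$, which leaves a gap of order $k/m$. Example 3.2 gives those $k$ elements a second hidden advantage through $w$. This recovers all but an $O(k/m)$ fraction of the gap.

## 4 Minimax Regret without Delay

The proofs for this section are in Appendices B and C.

### 4.1 Full information setting

**Theorem 4.1.** *For all $T\ge1$ and $q\ge n$,*
$$\mathfrak R(n,T,q)=\Omega\big(\min\{T,\sqrt{nT},\Gamma(n,q)\}\big).$$

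To show that no stronger bound holds, we run exponential weights over all comparators. Their losses cannot all be queried, so each comparator is charged a lower estimate of its benchmark.

Fix an integer $k\in[n]$ and split $[n]$ into $r=\lceil n/k\rceil$ blocks of size at most $k$. Set
$$\theta=\min\Big\{1-\beta,\frac k{4n}\Big\},\qquad\nu=\frac{1-\alpha+\alpha\theta}{2r},\qquad\eta=\frac\nu{50}\le\frac1{100}.$$
Given a distribution $\mu$ of full support on comparators $Z\subseteq[n]$, we make three constructions.

*Cells.* For each block $B$, we partition $2^{[n]}$ into cells $C$, each with a core $N_C\subseteq[n]$ and a number $\theta_C$. For each $J\subseteq B$, start with $\mathcal H=\{Z:Z\cap B=J\}$. Repeat the following step $n2^k$ times, stopping if $\mathcal H$ becomes empty:

> Choose $N\supseteq J$ maximizing $\mu(Z\supseteq N\mid\mathcal H)(1-2\theta)^{-|N|}$. Remove from $\mathcal H$ the cell $C=\{Z\in\mathcal H:Z\supseteq N\}$, and set $N_C=N$ and $\theta_C=\theta$.

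A nonempty remainder is one more cell, with $N_C=J$ and $\theta_C=0$. Cells of different blocks are regarded as distinct. Let $C_B(Z)$ be the cell of block $B$ that contains $Z$.

*Sampling.* Put $x_i^C=\mu(i\in Z\mid C)$. Order $[n]$ by decreasing $x_i^C$, with the elements of $N_C$ first, and let $A_i^C$ be the set of predecessors of $i$. Let $Q_C$ be the law of $\{i:x_i^C\ge z\}$ for $z$ uniform on $(0,1)$. Obtain $P_C$ from $Q_C$ by moving mass $\theta_C$ from $N_C$ to $\emptyset$, which is possible by Lemma C.1. Let $P$ be the average of $P_{C_B(Z)}$ over $Z\sim\mu$ and a uniform block $B$.

*Estimates.* For a loss $f$, define
$$g_i^C=f(i\mid A_i^C),\qquad c_i^C=\tfrac12(g_i^C)_++\tfrac12\,\mathbb E_{S'\sim P}\big[f(i\mid A_i^C\cup S')_+\big].$$
Put $c^Z=\frac1r\sum_Bc^{C_B(Z)}$ and $\hat c_i=\max_Cc_i^C$, and let
$$\begin{aligned}
u(C,Z)&=g^C(Z)-\theta_Cf(N_C),\\
p(Z)&=\frac1{2r}\sum_B\big(1-\alpha+\alpha\theta_{C_B(Z)}\big)\sum_{i\in Z\cap B}\Big(c_i^Z+\frac{\hat c_i}n\Big),\\
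\ell(Z)&=\frac1r\sum_Bu(C_B(Z),Z)+p(Z).
\end{aligned}\tag{2}$$

> **Algorithm 1: Exponential Weights with Cell Estimates**
>
> Let $\mu_1$ be uniform on $2^{[n]}$. In round $t$:
> 1. Build the cells and the law $P$ from $\mu_t$.
> 2. Draw $S,S'\sim P$ independently. Play $S\cup S'$ with probability $10\eta$, and $S$ otherwise.
> 3. Query $f_t$ on every union of two prefixes of cell orders, and compute $\ell_t$ by (2).
> 4. Set $\mu_{t+1}(Z)\propto\mu_t(Z)e^{-\eta\ell_t(Z)}$.

**Theorem 4.2.** *Algorithm 1 makes at most $(n+1)^616^k$ queries per round. For every $T$ and every $Z\subseteq[n]$,*
$$\mathbb E\sum_tf_t(S^t)\le\sum_tb_t(Z)+\frac{70\,n\lceil n/k\rceil}{1-\alpha+\alpha\min\{1-\beta,\,k/(4n)\}}.$$
*Consequently, $\mathfrak R(n,T,q)=\Theta(\min\{T,\sqrt{nT},\Gamma(n,q)\})$ for all $q\ge(n+1)^{12}$.*

**Remark 4.3.** Take $q$ polynomial in $n$ within this range, and $T\ge n$. The rate $\sqrt{nT}$ is then optimal precisely up to horizons of order $n^3/\log^2n$ if $\alpha<1$, and $n^5/\log^4n$ if $\alpha=1$. At long horizons, regret $O(n)$ is attainable but requires $2^{\Omega(n)}$ queries per round.

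### 4.2 Bandit feedback setting

The same examples give a stronger bound when the agent sees only its own loss.

**Theorem 4.4.** *For all $T\ge1$,*
$$\mathfrak R(n,T,0)=\begin{cases}\Omega\big(\min\{T,\ n\sqrt T,\ n^3/\log n\}\big),&\alpha<1,\\[2pt] \Omega\big(\min\{T,\ n\sqrt T,\ n^4/\log^2n\}\big),&\alpha=1.\end{cases}$$

**Remark 4.5.** In particular, the minimax bandit regret is linear for $T\le n^2$. We do not prove a matching upper bound for larger $T$.

## 5 Minimax Regret with Delay

Now the incurred loss and the oracle for $f_t$ become available only after the play in round $t+d_t$. The budget remains $q$ queries per round.

**Theorem 5.1.** *Let $d\ge1$ be an integer and $\Lambda=\min\{T,\sqrt{ndT},d\,\Gamma(n,q)\}$.*

1. *If $d_t\ge d-1$ for all $t>T/2$, and $q\ge\max\{n,d\}$, then every algorithm has worst-case expected regret $\Omega(\Lambda)$.*
2. *If $d_t\le d-1$ for all $t$, and $q\ge(n+1)^{12}$, then expected regret $O(\Lambda)$ is attainable.*

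The proof is in Appendix D.

**Remark 5.2.** Let $d_t=\lfloor t^\gamma\rfloor$ with $0<\gamma<1$, and let $q\ge\max\{T,(n+1)^{12}\}$. The minimax regret is then
$$\Theta\big(\min\{T,\ \sqrt{nT^{1+\gamma}},\ T^\gamma\Gamma(n,q)\}\big).$$
The middle term is the delayed rate of Lin et al. It is optimal exactly when $T^{1-\gamma}$ lies between the orders $n$ and $\Gamma(n,q)^2/n$.

## 6 Concluding Remarks

For each fixed $\alpha\beta<1$, we have determined the joint dependence of the minimax regret on the dimension, horizon, query budget and delay. With polynomially many queries, the long-run regret is nearly quadratic in $n$ when the benchmark inflates the cost. It is nearly cubic when the benchmark only discounts the revenue.

We have not addressed the exact bandit rate, or whether the same trade-off is attainable in time polynomial in $q$. Our examples also use the fact that only the difference of cost and revenue is observed. Separate oracles for the two may lead to different rates.

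## Appendix A. Proof of Proposition 3.1

**Part 1.** All the functions vanish at $\emptyset$. Since $|D|\le5k$ and $n\le4m$, we have $\bar F_j([n])+\underline F_j([n])\le12/\beta$ in both examples.

The cost in Example 3.2 is modular with nonnegative coefficients. For Example 3.1, note that $h(i\mid S)\in[0,1]$ for $i\in U$, and $h(i\mid S)\in[-1,0]$ for $i\in W\setminus U$. For $i\notin S$, the quantity $2m\bar F_j(i\mid S)$ therefore lies in $[\alpha,1]$ in the first case, and in $[1,2-\alpha]\subseteq[1,1/\alpha]$ in the second. All other marginals are nonnegative constants. Both costs thus have the required properties.

For a revenue $G$, it suffices to find, for each $i$, a nonnegative nondecreasing function $\psi_i$ with
$$\psi_i(S)\le G(i\mid S)\le\psi_i(S)/\beta\qquad(S\not\ni i).\tag{3}$$
Indeed, this gives $G(i\mid B)\ge\psi_i(B)\ge\psi_i(A)\ge\beta G(i\mid A)$ for $A\subseteq B$. Elements outside $W\cup K$ have constant nonnegative marginals, so two kinds of elements remain.

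*Elements of $K$.* Up to a positive factor and terms that do not depend on $S\cap K$, both revenues have the form
$$G(S)=y(S)\phi(S)w(S)+\frac{|S\cap D|}{\beta k},$$
where $y\in[0,1]$ is a nondecreasing function of $S_W$. Hence
$$G(i\mid S)=y(S)\phi(i\mid S)\,w(S\cup\{i\})+\Big[\frac{\mathbf 1[i\in D]}{\beta k}+y(S)\phi(S)\,w(i\mid S)\Big].$$
The bracket vanishes for $i\notin D$. For $i\in D$ it lies in $[1/k,1/(\beta k)]$, because $-(1/\beta-1)/k\le w(i\mid S)\le0$. Since $\phi$ is a convex function of $|S\cap K|$, the marginal $\phi(i\mid S)$ is nondecreasing in $S$. So (3) holds with $\psi_i(S)=y(S)\phi(i\mid S)+\mathbf 1[i\in D]/k$.

*Elements of $W$.* In Example 3.1, take $\psi_i=\mathbf 1[i=j]\phi$. In Example 3.2, the marginals of $2m\underline F_j$ are as follows, since $h$ vanishes on sets with at most $k$ elements of $W$.

| | $\lvert S_W\rvert<k$ | $\lvert S_W\rvert\ge k$ |
|---|---|---|
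| $i\in U$ | $\phi(S)w(S)$ | in $[1,1/\beta]$ |
| $i\in W\setminus U$ | $\phi(S)w(S)+1/\beta$ | in $[2,1+1/\beta]$ |

Let $\psi(S)=\phi(S)$ if $|S_W|<k$, and $\psi(S)=1$ otherwise. This function is nondecreasing, and (3) holds for $2m\underline F_j$ with $\psi_i=\psi+\mathbf 1[i\notin U]$.

**Part 2.** The inequality $F_j^0\ge\lambda_j$ follows from $\phi\le1$. At $Z$ we have $h=(|U|-k)_+$, $w=1/\beta$ and $\phi\ge1-5k/m$. In Example 3.1 this gives
$$\frac1\alpha\bar F_j(Z)\le\frac{|U|+k/\alpha}{2m},\qquad\beta\underline F_j(Z)\ge\mathbf 1[j\in U]-\frac{5k}m.$$
In Example 3.2 it gives $\bar F_j(Z)=\mathbf 1[j\in U]$ and
$$\beta\underline F_j(Z)=\frac{\min\{|U|,k\}\,\phi(Z)+(|U|-k)_+}{2m}\ge\frac{|U|}{2m}-\frac{5k^2}{2m^2}.$$
Subtracting proves the claim in each case.

**Part 3.** A revealing set has $h(S)>0$ or $\phi(S)(w(S)-1)>0$. By independence,
$$\mathbb E\,2^{|S\cap U|-|S_W\setminus U|}\le\big(\tfrac13\cdot2+\tfrac23\cdot\tfrac12\big)^{|S_W|}=1.$$
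Markov's inequality bounds the probability of the first event by $2^{-k}$.

The second event requires $\beta<1$, $|S\cap K|>m$ and $|S\cap D|<k$. In that case $|S\cap D|$ is hypergeometric with $5k$ draws and mean at least $5k/2$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability by $\exp(-2(3k/2)^2/(5k))\le2^{-k}$. ∎

## Appendix B. Analysis of the Lower Bounds

### B.1 Technical lemmas

The first lemma covers the degenerate ranges of the parameters.

**Lemma B.1.** *For every $q$, we have $\mathfrak R(n,T,q)\ge\frac\beta2\min\{T,n\}$.*

*Proof.* In round $t\le\min\{T,n\}$, a fair coin makes $\mathbf 1[t\in S]$ either the cost or the revenue, and the other function is zero. Both are zero in later rounds. Every algorithm has expected loss zero. The benchmark at any minimizer is $-\beta$ times the number of revenue rounds. ∎

The second lemma reduces the problem to modular losses. From now on, set
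$$k=\big\lceil\log_2\big(48(q+1)m^{12}/\beta\big)\big\rceil.\tag{4}$$

**Lemma B.2.** *Suppose $k$ is admissible, and let $\tau$ be an integer with $1\le\tau\le m^6$ and $2\tau<T$. Let $j_1,\dots,j_\tau\in W\cup\{0\}$ have any joint law, and put $X_i=-\sum_{t\le\tau}\lambda_{j_t}(\{i\})$. Given a $q$-query algorithm, let $\tilde S^t$ be its plays on the reference losses $\sigma F^0_{j_t}$. Then on some fixed sequence in $\mathcal F_{\alpha,\beta}$ its expected regret is at least*
$$\sigma\Big(\mathbb E\sum_{t\le\tau}\lambda_{j_t}(\tilde S^t)+\frac13\sum_{i\in W}\mathbb E(X_i)_+-\epsilon\tau-1\Big).\tag{5}$$

*Proof.* Draw the indices first. Then put each $i\in W$ with $X_i>0$ into $U$ independently with probability $1/3$, and draw $D$ uniformly. In rounds $t\le\tau$, use $(\sigma\bar F_{j_t},\sigma\underline F_{j_t})$. In later rounds, use zero revenue and the nondecreasing submodular cost $\mathbf 1[S\not\subseteq Z]$.

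*The benchmark.* A set not contained in $Z$ has total loss at least $T-2\tau>0$, so $S_\star\subseteq Z$. If $U=\emptyset$, all costs and revenues vanish on subsets of $Z$, and $S_\star$ has the same benchmark as $Z$.

If $U\ne\emptyset$, we claim that $S_\star=Z$. On subsets of $Z$ we have $w=1/\beta$, so adding the missing elements of $K\setminus D$ never increases the total loss. Once they are all present, admissibility gives $\phi w=(1-|D|/m)/\beta\ge1$. Then $F_j(i\mid S)\le\lambda_j(\{i\})$ for $i\in U\setminus S$, so adding $i$ lowers the total loss by at least $\sigma X_i>0$. Hence $S_\star\supseteq U$.

For $U\subseteq S\subseteq Z$, the coefficient of $\phi(S)$ in the total loss is strictly negative. In Example 3.1 this holds because $X_i>0$ forces $i$ to occur among the $j_t$. As $\phi(S)<\phi(Z)$ when $U\subseteq S\subsetneq Z$, the claim follows.

In either case, Proposition 3.1(2) gives
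$$\sum_tb_t(S_\star)\le\sigma\big(-X(U)+\epsilon\tau\big),\qquad\text{where }\ \mathbb EX(U)=\frac13\sum_{i\in W}\mathbb E(X_i)_+.$$

*The agent.* Condition on the indices and on the algorithm's random seed. This fixes the reference run, which plays or queries at most $(q+1)\tau$ sets. If none of them is revealing, the true run coincides with it through round $\tau$. By Proposition 3.1(3), this fails with probability at most $2^{1-k}(q+1)\tau$.

The expected losses of the two runs over these rounds therefore differ by at most $4(q+1)\tau^22^{-k}\le\sigma$. Later losses are nonnegative, and $F_j^0\ge\lambda_j$. This proves (5) on average over the random sequence, and hence for some realization of it. ∎

### B.2 Proof of Theorem 4.1

For $n<6$, use Lemma B.1. Otherwise $q\ge n$ and (4) give $k=O(\log q)$. Set
$$\tau=\big\lfloor\min\{T/3,\ m/(48\epsilon)^2\}\big\rfloor.$$
If $k$ is not admissible or $\tau<10^4m$, then $T=O(n)$ or $\kappa=\Omega(n)$. The asserted bound is then of order at most $\min\{T,n\}$, and Lemma B.1 applies.

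In the remaining case $k=O(\kappa)$, and $\tau\le m^5$ because $\epsilon\ge m^{-2}$. Draw the $j_t$ independently, with probability $1/(2m)$ for each element of $W$ and probability $1/2$ for $0$. Since $\tilde S^t$ is independent of $j_t$, the first term in (5) is zero.

Up to sign, $X_i$ is a centered binomial variable. Its variance satisfies $v\ge\tau/(4m)\ge1$, and its fourth moment is at most $3v^2+v\le4v^2$. Hölder's inequality gives
$$\mathbb E(X_i)_+=\tfrac12\mathbb E|X_i|\ge\frac{v^{3/2}}{2(\mathbb EX_i^4)^{1/2}}\ge\frac18\sqrt{\frac\tau m}.$$
Our choice of $\tau$ ensures $\epsilon\tau\le\sqrt{m\tau}/48$ and $\sqrt{m\tau}\ge100$. Thus (5) is at least
$$\sigma\Big(\frac{\sqrt{m\tau}}{48}-1\Big)\ge\frac{\sigma\sqrt{m\tau}}{96}=\Omega\big(\min\{\sqrt{nT},\ m/\epsilon\}\big).$$
Finally, $m/\epsilon=\Omega(\Gamma(n,q))$ in both examples. ∎

### B.3 Proof of Theorem 4.4

By Lemma B.1, we may assume that $n$ and $T$ exceed any fixed constant. With $q=0$, (4) gives $k=O(\log n)$, so $k$ is admissible and $\epsilon\le1/96$. Set
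$$\tau=\big\lfloor\min\{T/3,\ (m/(960\epsilon))^2\}\big\rfloor\le m^6,\qquad\delta=\min\Big\{\frac12,\frac m{20\sqrt\tau}\Big\}\ge48\epsilon.$$
Draw $\xi\in\{-1,1\}^W$ uniformly. Given $\xi$, draw the $j_t$ independently with $\mathbb P(j_t=i)=(1-s\delta\xi_i)/(2m)$ for $i\in W$, and put the remaining mass on $0$. Then $\mathbb E[X_i\mid\xi]=\delta\tau\xi_i/(2m)$. By Jensen's inequality, the second term in (5) is at least $\delta\tau/12$.

In the reference run, the observed loss is determined by the play and the bit $\mathbf 1[j_t\in\tilde S^t]$. Let $\mathbb P_\xi$ be the law of all plays and bits, and let $\xi^i$ be $\xi$ with coordinate $i$ flipped.

When $S$ is played, the mean of the bit lies in $[|S_W|/(4m),3/4]$. Flipping $\xi_i$ changes this mean by $\delta/m$ if $i\in S_W$, and leaves it unchanged otherwise. Bernoulli laws satisfy $\mathrm{KL}(a\|a')\le(a-a')^2/(a'(1-a'))$, so each $i\in S_W$ contributes at most $16\delta^2/(m|S_W|)$ in that round. By the chain rule,
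$$\sum_{i\in W}\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^i})\le16\delta^2\tau/m.$$
Pairing $\xi$ with $\xi^i$, and then using the Pinsker and Cauchy–Schwarz inequalities, gives
$$\mathbb E\,\xi(\tilde S^t\cap W)\le\frac12\,\mathbb E\sum_{i\in W}\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^i})\le\delta\sqrt{2\tau}.$$
Therefore $\mathbb E\lambda_{j_t}(\tilde S^t)=-\frac\delta{2m}\mathbb E\,\xi(\tilde S^t\cap W)\ge-\delta/24$. It follows that (5) is at least
$$\sigma(\delta\tau/48-1)=\Omega\big(\min\{T,\ m\sqrt T,\ m^2/\epsilon\}\big).$$
Substituting the two values of $\epsilon$ completes the proof. ∎

## Appendix C. Regret Analysis for Algorithm 1

### C.1 Technical lemmas

Fix a round and omit its index. Let $Z\sim\mu$, let $B$ be an independent uniform block, and let $C=C_B(Z)$. Given $C$, the law of $Z$ is $\mu(\cdot\mid C)$. Let $S,S'\sim P$ be independent, and put
$$M=\mathbb Ef(S),\qquad\Delta=\mathbb E|f(S)-f(S')|,\qquad H=\mathbb E\,c^Z(Z)=\mathbb E\sum_ix_i^Cc_i^C.$$
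Monotonicity and the normalization imply that $\|g^C\|_1\le1$ and that any two values of $f$ differ by at most $1$.

**Lemma C.1.** *Each block $B$ has at most $(n+1)4^k$ cells, and the following hold.*

1. *$Z\cap B\subseteq N_C\subseteq Z$ for every cell $C$ of $B$ and every $Z\in C$.*
2. *$Q_C(N_C)\ge2\theta_C$.*
3. *For $i\in B$, we have $\mu(i\in Z,\ \theta_{C_B(Z)}\ne\theta)\le\mu(i\in Z)/(n+1)$.*

*Proof.* The count and Part 1 follow from the construction. For a removed cell, comparing $N$ with $N\cup\{i\}$ gives $x_i^C\le1-2\theta$ for $i\notin N$. Since $x_i^C=1$ on $N$, Part 2 follows. For a remainder, Part 2 is trivial.

Comparing $N$ with $J$ shows that each step removes at least a fraction $(1-2\theta)^n\ge4^{-2\theta n}\ge2^{-k}$ of the mass of $\mathcal H$. The remainder thus has at most a fraction $e^{-n}\le1/(n+1)$ of the initial mass. Summing over the sets $J$ that contain $i$ gives Part 3. ∎

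Since $Q_C$ is supported on prefixes and has marginals $x^C$, Part 2 yields
$$Q_C\le2P_C,\qquad P_C(i\in S)\le x_i^C,\qquad\mathbb E_{P_C}f=\mathbb E[u(C,Z)\mid C].\tag{6}$$

The next lemma shows that $\ell$ stays below the benchmark even after the penalty $p$ is added.

**Lemma C.2.** *For every $Z$, we have $\ell(Z)\le b(Z)$ and $0\le p(Z)\le1$. Moreover, $\mathbb Ep(Z)\ge\nu H$.*

*Proof.* Let $Z$ lie in a cell $C$ of block $B$, with core $N$. The weak DR inequalities give $g_i^C\le b(i\mid A_i^C\cap Z)$. Since $N\subseteq Z$ is a prefix, summing over $i\in Z\setminus N$ gives $g^C(Z)\le f(N)+b(Z)-b(N)$. Using $\theta_C\le1-\beta$ and $N\supseteq Z\cap B$, we obtain
$$\begin{aligned}
u(C,Z)&\le b(Z)-\big(\tfrac1\alpha-1+\theta_C\big)\bar f(N)-(1-\beta-\theta_C)\underline f(N)\\
&\le b(Z)-\big(\tfrac1\alpha-1+\theta_C\big)\bar f(Z\cap B).
\end{aligned}\tag{7}$$

For any sets $Y$ and $S'$,
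$$f(i\mid A_i^C\cup S')_+\le\bar f(i\mid A_i^C\cup S')\le\tfrac1\alpha\bar f(i\mid A_i^C\cap Y).$$
Telescoping the middle term over $[n]$ and the last term over $Y$ gives $c^C([n])\le1$ and $c^C(Y)\le\bar f(Y)/\alpha$. The average $c^Z$ satisfies the same two bounds. So does $\hat c/n$, since $\hat c_i\le\min\{1,\bar f(\{i\})/\alpha\}$. Hence $0\le p\le1$ and
$$p(Z)\le\frac1r\sum_B\big(\tfrac1\alpha-1+\theta_{C_B(Z)}\big)\bar f(Z\cap B).$$
Adding the average of (7) over blocks proves $\ell\le b$.

For the last claim, fix $i$ in a block $B$ and put $x_i=\mu(i\in Z)$. Let $G_i$ be the event that $i\in Z$ and $\theta_{C_B(Z)}=\theta$. By Lemma C.1(3) and $c_i^Z\le\hat c_i$,
$$\mathbb E\Big[\mathbf 1_{G_i}\Big(c_i^Z+\frac{\hat c_i}n\Big)\Big]\ge\mathbb E\big[\mathbf 1[i\in Z]c_i^Z\big]-\frac{\hat c_ix_i}{n+1}+\frac{\hat c_i}n\cdot\frac{nx_i}{n+1}=\mathbb E\big[\mathbf 1[i\in Z]c_i^Z\big].$$
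On $G_i$, the coefficient of this term in $p$ is $\nu$. Summing over $i$ proves the claim. ∎

The final lemma shows that playing a union offsets the part of the variance that $H$ does not control.

**Lemma C.3.** *We have*
$$\operatorname{Var}u(C,Z)\le4H+\tfrac52\Delta,\qquad\mathbb Ef(S\cup S')\le M+4H-\tfrac12\Delta.$$

*Proof.* Condition on $C$ and drop the superscripts. By Cauchy–Schwarz, $\|g\|_1\le1$ and $|g_i|=2(g_i)_+-g_i$,
$$\operatorname{Var}(u\mid C)\le\sum_i|g_i|x_i(1-x_i)\le4\sum_ic_ix_i-\sum_ig_ix_i(1-x_i).$$
Draw $Y,Y'\sim Q_C$ independently. Their union equals $Y$ or $Y'$, and it contains $i$ with probability $x_i+x_i(1-x_i)$. Using (6) in the last step,
$$-\sum_ig_ix_i(1-x_i)=\mathbb E[f(Y)-f(Y\cup Y')]\le\tfrac12\mathbb E|f(Y)-f(Y')|\le\mathbb E_{Q_C}|f-M|\le2\,\mathbb E_{P_C}|f-M|.$$
Since $\mathbb E|f(S)-M|\le\Delta$, averaging over $C$ gives $\mathbb E\operatorname{Var}(u\mid C)\le4H+2\Delta$. By (6) again,
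$$\operatorname{Var}\mathbb E[u\mid C]\le\operatorname{Var}f(S)=\tfrac12\mathbb E(f(S)-f(S'))^2\le\tfrac12\Delta.$$
Adding these two bounds proves the first inequality.

If $S$ is drawn from $P_C$, it is a prefix of the order of $C$. Therefore
$$f(S\cup S')-f(S')=\sum_{i\in S}f(i\mid A_i^C\cup S').$$
By (6), the independence of $S'$ and the definition of $c^C$, the positive part of this quantity has mean at most $2H$. The same holds with $S$ and $S'$ exchanged. Thus
$$\mathbb E\big[f(S\cup S')-\min\{f(S),f(S')\}\big]\le4H.$$
The minimum has mean $M-\Delta/2$, which proves the second inequality. ∎

### C.2 Proof of Theorem 4.2

Since $\ell(Z)=\mathbb E[u\mid Z]+p(Z)$ and $p^2\le p$, equation (6) and Lemma C.3 give
$$\mathbb E\ell=M+\mathbb Ep,\qquad\operatorname{Var}\ell\le2\operatorname{Var}u+2\,\mathbb Ep\le8H+5\Delta+2\,\mathbb Ep.$$
By Lemma C.2, $(1-2\eta)\mathbb Ep\ge49\eta H$. Lemma C.3 now bounds the loss in the current round:
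$$\mathbb Ef(S^t)\le M+40\eta H-5\eta\Delta\le\mathbb E\ell-\eta\operatorname{Var}\ell\le-\frac1\eta\ln\mathbb Ee^{-\eta\ell(Z)}.$$
The last step applies $e^{-z}\le1-z+z^2$ to $z=\eta(\ell-\mathbb E\ell)$. This is valid because $|\ell|\le3$ implies $|z|\le1$.

Summing over rounds, the logarithms telescope. For every $Z$,
$$\mathbb E\sum_tf_t(S^t)\le-\frac1\eta\ln\sum_{Y\subseteq[n]}2^{-n}e^{-\eta\sum_t\ell_t(Y)}\le\sum_tb_t(Z)+\frac{n\ln2}\eta.$$
Substituting $\eta$ gives the stated regret bound.

The cell orders have at most $r(n+1)^24^k\le(n+1)^34^k$ prefixes in total. Every value used in (2) is taken at a union of two of them, which gives the query bound.

For $q\ge(n+1)^{12}$, choose $k=\min\{n,\lfloor\frac18\log_2q\rfloor\}$. Then $(n+1)^616^k\le q$ and $k=\Theta(\kappa)$, so the regret is $O(\Gamma(n,q))$. The bound $\sqrt{nT}$ follows from (1), and always playing $\emptyset$ gives the bound $T$. The best of these three algorithms matches Theorem 4.1. ∎

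## Appendix D. Proof of Theorem 5.1

**Part 1.** Replacing $d$ by $\min\{d,\lceil T/2\rceil\}$ changes $\Lambda$ by at most a factor of two, so assume $d\le\lceil T/2\rceil$. The rounds $t>T/2$ then contain $T'\ge T/(4d)$ consecutive batches of length $d$. Given an undelayed sequence of length $T'$, repeat its $j$-th pair throughout batch $j$, and use zero functions elsewhere.

No feedback from a batch arrives before the last play of that batch. A delayed algorithm therefore defines an undelayed one as follows. Before round $j$, simulate the delayed algorithm through the last play of batch $j$. Then play one of that batch's $d$ sets uniformly at random.

Each round of the simulation needs at most $qd$ queries, plus $d$ more to record the losses of the preceding batch. Its budget is thus $(q+1)d\le q^3$. The two sequences have the same minimizers, and the expected delayed regret is $d$ times the expected undelayed regret. Since $\Gamma(n,q^3)\ge\Gamma(n,q)/9$, Theorem 4.1 gives the lower bound
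$$\Omega\big(d\min\{T',\sqrt{nT'},\Gamma(n,q)\}\big)=\Omega(\Lambda).$$

**Part 2.** If $d>T$, always play $\emptyset$. Otherwise, run one copy of the best undelayed algorithm from Appendix C.2 on each residue class of rounds modulo $d$. The copy that plays in round $t$ makes its queries after round $t+d-1$, in time for its next play. Only one copy makes queries in any round.

Each copy has horizon at most $2T/d$, and its guarantee holds against every fixed set, in particular against $S_\star$. Summing the $d$ guarantees gives $O(\Lambda)$. ∎
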